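# Matching the Best Mixed Input Hyperparameter Schedule in a Single Population Based Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Population based training aims to find a good hyperparameter *schedule* within one training run. Its bandit variants have regret bounds, but these compare one-step gains at the weights the algorithm visits. They do not bound the loss relative to what another schedule would have reached. We prove such a bound for convex training with a categorical choice of optimizer and a continuous learning rate. Suppose some $T$-step schedule of stable updates lowers the loss by $\Delta$, switching as often as it likes. With $B\ge2$ agents and a grid of $K$ configurations, our algorithm comes within $\varepsilon\Delta$ of that schedule's final loss after
$$\tilde O\Big(\frac T\varepsilon+\frac KB\Big(\frac T\varepsilon\Big)^{1/3}\Big)$$
rounds. It observes only losses, and does not know $T$, $\varepsilon$, or which configurations are stable. We prove a lower bound that matches both terms up to logarithms for all small $\varepsilon\ge T^{-2}$, unless the total budget is exponential. Without convexity, an exponential budget can be necessary.

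## 1 Introduction

Population Based Training (PBT, [1]) trains several agents in parallel, copies the weights of the better ones, and changes hyperparameters along the way. Its promise is that one such run can replace a search over complete schedules. Population Based Bandits (PB2, [2]) chooses the new hyperparameters with a time-varying bandit. Parker-Holder, Nguyen, Desai and Roberts [3] extended it to mixed inputs, such as an optimizer together with its learning rate.

The theory in [2, 3] reaches final performance through a lemma that equates maximizing it with minimizing cumulative regret. The lemma treats the gain available at time $t$ as a fixed function of the hyperparameters. In training, that gain also depends on the weights, and hence on all earlier choices. Chebykin et al. [4] pointed out that the guarantees therefore concern the greedy schedule rather than the optimal one.

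This leaves the original question unanswered. **Can a small population, in one run, reach the final loss of the best schedule?** Categorical variables make the question difficult even for convex losses. Different optimizers move the weights in different geometries, there are $K^T$ schedules, and the population need never visit the trajectory of the best one.

| Approach | Benchmark of the guarantee | Rounds with $B$ agents |
|---|---|---|
| Grid search | final loss of the best constant schedule | $T\lceil K/B\rceil$ |
| PB2 [2], PB2-Mult [3] | best one-step gains at the visited weights | no bound against other trajectories |
| This work | final loss of the best stable schedule, within $\varepsilon\Delta$ | $\tilde\Theta\big(T/\varepsilon+(K/B)(T/\varepsilon)^{1/3}\big)$ |

*Table 1: What each approach is guaranteed to compete with. The last row assumes a convex loss.*

We answer the question for convex training, with two contributions.

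**Algorithm.** We introduce PB-Urn, which combines a small weight decay toward the initialization with an urn that reinforces winning configurations. It competes with all stable schedules of all lengths at once. The size of the search space multiplies only the *cube root* of the schedule length.

**Limits.** No population algorithm improves either term by more than logarithmic factors, even if it may revisit and average all of its checkpoints. This determines how large a population needs to be: about $K(\varepsilon/T)^{2/3}$ agents.

## 2 Related Work

Regret bounds for population based methods appear in [2, 3, 5]. The harm done by greedy tuning was studied by Wu et al. [6]. FIRE PBT [7] and MF-PBT [8] reduce it empirically. Iterated PBT [9] shrinks and perturbs the weights at restarts, following [10], which resembles our decay step. Successive halving [11] has guarantees against constant configurations. Online scaling methods [12] compete with a fixed preconditioner through surrogate losses on their own iterates. Meta-optimization [13] competes with other optimizers over repeated episodes. Our benchmark is a form of policy regret [14] with unbounded memory. We know of no earlier single-run guarantee against all schedules of optimizers and learning rates.

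Shrinking the iterate before a greedy step is the idea behind relaxed greedy approximation [15, 16, 17], and Lemma 5 adapts that argument. Those methods search a whole dictionary at each step, whereas we sample $B$ black-box updates. Bandit sampling has been used in coordinate descent [18, 19]. Our urn is the reinforcement rule of Erev and Roth [20], applied to square roots of gains. Cubic rates also arise in $\ell_1$ geometry for matrix games [21] and quadratic programs [22], with full matrix-vector or gradient access. One part of our lower bound is a smoothed chain in the style of [23, 24].

The new steps are the reduction from arbitrary schedules to one-step gains, the analysis that gives the cube root under bandit feedback, and a convex "combination lock" that hides a fast schedule.

## 3 Schedules as the Benchmark

### 3.1 Training model

Let $L:\mathbb R^d\to\mathbb R$ be a convex differentiable loss, and let $\theta_0$ be the initial weights. A configuration $z$ defines one training step $\theta\mapsto A_z\theta$. The step may be random, with fresh independent randomness at each call. Its gain is $f_z(\theta)=L(\theta)-L(A_z\theta)$. All expectations below are assumed finite.

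We call $z$ **stable** if there is a function $\phi_z\ge0$ such that, for all $\theta,\theta'$,
$$\mathbb E f_z(\theta)\ge\phi_z(\theta)^2,\qquad \Pr\big[f_z(\theta)\ge\phi_z(\theta)^2\big]\ge\tfrac12,\tag{S1}$$
$$\langle\nabla L(\theta'),\,\theta-\mathbb EA_z\theta\rangle\le4\,\phi_z(\theta')\,\phi_z(\theta).\tag{S2}$$
One should think of $\phi_z$ as the size of the gradient in the optimizer's own geometry. Then (S1) is the descent lemma and (S2) is Hölder's inequality.

The tuner is given a finite grid $Z$ of $K$ configurations. Any of them may be unstable and behave arbitrarily. A configuration $z$, on or off the grid, is **admissible** if it is stable and some stable $\bar z\in Z$ satisfies $\phi_z\le2\phi_{\bar z}$.

A **schedule** is a sequence $z_1,\dots,z_T$ of admissible configurations, each of which may depend on the schedule's past. It has its own trajectory $w_0=\theta_0$, $w_t=A_{z_t}w_{t-1}$. We write
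$$L^\star=\mathbb EL(w_T),\qquad \delta_t=\mathbb E[L(w_{t-1})-L(w_t)],\qquad \Delta=\sum_{t=1}^T\delta_t,\qquad \Lambda=\sum_{t=1}^T\sqrt{\delta_t}.$$
By (S1), $\delta_t\ge0$, so $\Delta\le\Lambda^2\le T\Delta$.

### 3.2 Case study: optimizers and learning rates

Let $z=(c,\eta)\in[C]\times[\eta_{\min},\eta_{\max}]$, and write $g=\nabla L(\theta)$.

**Steepest descent in any norm.** Let category $c$ carry a norm $\|\cdot\|$ on a subspace, and suppose $L(\theta+u)\le L(\theta)+\langle g,u\rangle+\frac{\beta_c}2\|u\|^2$ for $u$ in that subspace. The step is $\theta-\eta\|g\|_*u$, where $u$ is a unit vector with $\langle g,u\rangle=\|g\|_*$. For $\eta\le1/\beta_c$ the gain is at least $\eta\|g\|_*^2/2$. Hence $z$ is stable with $\phi_z=\sqrt\eta\,\|g\|_*/2$. This covers preconditioned gradient descent, training a subset of the weights, and scaled sign and spectral descent.

**Stochastic gradients.** Let category $c$ carry a matrix $P\succeq0$ and an unbiased gradient estimate $\hat g$. Write $\|u\|_P^2=\langle u,Pu\rangle$, and suppose $L(\theta-Pu)\le L(\theta)-\langle g,Pu\rangle+\frac{\beta_c}2\|u\|_P^2$. For $\eta\le1/\beta_c$, the step $\theta-\eta P\hat g$ has gain
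$$f_z(\theta)\ge\tfrac\eta2\big(\|g\|_P^2-\|\hat g-g\|_P^2\big).\tag{1}$$
Assume the norm condition $\mathbb E\|\hat g-g\|_P^2\le\|g\|_P^2/4$ of [25]. Markov's inequality then shows that $z$ is stable with $\phi_z=\sqrt\eta\,\|g\|_P/2$.

In both cases, take the grid of learning rates $\eta_{\min}4^j$. Rounding $\eta$ down changes $\phi_z$ by a factor of at most two. So every $(c,\eta)$ with $\eta\le1/\beta_c$ is admissible, and
$$K=C\big(1+\lfloor\log_4(\eta_{\max}/\eta_{\min})\rfloor\big).$$
The tuner knows neither the geometries nor the limits $1/\beta_c$, which may differ widely between categories.

## 4 Population Based Algorithms

A **population algorithm** with $B$ agents runs for $N$ rounds. In each round it gives every agent a configuration and a starting point. The starting point may be any convex combination of $\theta_0$ and checkpoints from earlier rounds. Each agent takes one training step, which produces a new checkpoint.

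The algorithm observes the losses of the starting points and of the new checkpoints, and has no other access to $L$. It finally returns a convex combination $\theta_N$ of $\theta_0$ and its checkpoints. This class contains grid search and successive halving, as well as PBT and the algorithms of [2, 3] with any interval between selections.

## 5 Efficient Selection Against All Schedules

### 5.1 New exploit and explore steps

Our exploit step copies the best weights so far and decays them slightly toward $\theta_0$. When $\theta_0=0$ this is ordinary weight decay. In the explore step, one agent samples from an urn of recent winners and the others sample uniformly.

> **Algorithm 1: PB-Urn**
>
> **Input:** grid $Z$, population size $B\ge2$. Set $\theta=\theta_0$.
>
> **For** stages $j=0,1,\dots$, set $M=M_j=\lceil32\cdot1.05^j\rceil$, $\omega=16/M$, and $v_z=0$ for all $z\in Z$. Then repeat for $M$ rounds:
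>
> 1. **Exploit.** Every agent starts from $y=(1-\omega)\theta+\omega\theta_0$.
> 2. **Explore.** Agent 1 draws $z$ with probability proportional to $v_z$, or uniformly if $v=0$. The other agents draw uniformly from $Z$. All draws are independent.
> 3. **Train.** Each agent takes one step. Let $\theta'$ be the result with the lowest loss, and let $z'$ be its configuration.
> 4. **Update.** Add $\sqrt{(L(\theta)-L(\theta'))_+}$ to $v_{z'}$. Then replace $\theta$ by whichever of $\theta,y,\theta'$ has the lowest loss.
>
> **Output:** the current $\theta$, whenever stopped.

### 5.2 Main theoretical results

**Theorem 1.** *There is an absolute constant $c_1$ such that, for every $N\ge1$ and every schedule of any length, PB-Urn satisfies*
$$\mathbb E\big(L(\theta_N)-L^\star\big)_+\le c_1\,\Lambda^2\log^2(2N)\left(\frac1N+\Big(\frac K{BN}\Big)^3\right).$$
*In particular, let $\varepsilon\in(0,1]$ and $n=T/\varepsilon$. Then $L(\theta_N)\le L^\star+\varepsilon\Delta$ with probability at least $9/10$ after*
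$$N=O\Big(n\log^2(2nK)+\frac KB\,n^{1/3}\log^{2/3}(2nK)\Big)$$
*rounds.*

The bound does not depend on the dimension, on a condition number, or on the number of switches.

The cube root comes from a balance. A schedule can rely heavily on only a few configurations, and finding each of them takes about $K/B$ rounds. If it instead spreads its work over many configurations, many are useful at the same time, so uniform sampling finds one sooner. Splitting these cases at $m$ configurations costs about $(K/B)(m+\sqrt{n/m})$ rounds, which is smallest when $m\approx n^{1/3}$.

For the lower bound, a **diagonal instance** has $C$ categories and steps $A_{(c,\eta)}\theta=\theta-\eta P_c\nabla L(\theta)$ with $\eta\in(0,1]$. Each $P_c\succeq0$ is diagonal and satisfies the smoothness condition of Section 3.2 with $\beta_c=1$. Every configuration is then admissible for the grid $[C]\times\{1\}$, so $K=C$.

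**Theorem 2.** *There is an absolute constant $c_2>0$ with the following property. Let $0<\varepsilon\le10^{-6}$ and $\min\{C,T\}\ge34\ln(24BN)$. Suppose a population algorithm achieves $L(\theta_N)\le L^\star+\varepsilon\Delta$ with probability at least $1/2$, for every convex diagonal instance with $C$ categories and every schedule of length $T$. Then*
$$N\ge c_2\Big(\frac T\varepsilon+\frac CB\min\Big\{T,\Big(\frac T\varepsilon\Big)^{1/3}\Big\}\Big).$$

For $\varepsilon\ge T^{-2}$ this matches Theorem 1 up to logarithms, jointly in $T$, $\varepsilon$, $C$ and $B$. The condition on $BN$ excludes budgets that are exponential in $\min\{C,T\}$. Some such condition is needed, because a large enough population can enumerate the schedules on the grid.

**Proposition 3.** *For every $k\ge16$, there is a family of nonconvex diagonal instances with $C=2k+1$ and $T=k+1$ on which achieving $L(\theta_N)\le L^\star+\Delta/100$ with probability $1/2$ requires $BN\ge e^{k/8}/6$.*

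All proofs are in Appendix A.

## 6 Discussion

**How many agents are needed?** The two terms balance at $B\approx K(\varepsilon/T)^{2/3}$. Below this size, additional agents give a linear speedup. Above it, they improve the worst case by at most logarithmic factors, short of an exponential budget. For fixed $\varepsilon$ and $K\le T^{2/3}$, two agents compete with every schedule in $\tilde O(T)$ rounds.

**What does the model leave out?** We assume exact loss evaluations and selection after every step. The benchmark excludes optimizers with internal state, such as momentum, and schedules that use unstable steps on purpose. Proposition 3 shows that an extension to deep RL would need structure beyond smoothness. With additive gradient noise, the source of short-horizon bias in [6], our bound acquires an extra term (Appendix A.3). We do not claim that this term is optimal. We have run no experiments, and the constants are not optimized.

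## 7 Conclusion and Future Work

For convex training, one population based run can approach the final loss of the best stable mixed input schedule. We determined the worst-case number of rounds up to logarithms, and with it the useful population size. Natural next steps are to allow noisy evaluations, to compete with schedules that use momentum, and to handle many continuous hyperparameters without a grid.

## Appendix A: Theoretical Results

### A.1 From schedules to one-step gains

Fix a schedule and put $R=8\Lambda$. The **gap** of $\theta$ is $L(\theta)-L^\star$. We first summarize the schedule by one weight per grid point. These weights appear only in the analysis.

**Lemma 4.** *There are weights $r_z\ge0$, indexed by the stable points of $Z$, such that $\sum_zr_z\le R$ and, for every $y$,*
$$L(y)-L^\star\le\langle\nabla L(y),y-\theta_0\rangle+\sum_zr_z\phi_z(y).$$

*Proof.* By convexity,
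$$L(y)-L(w_T)\le\langle\nabla L(y),y-\theta_0\rangle+\sum_{t=1}^T\langle\nabla L(y),w_{t-1}-w_t\rangle.$$
Condition on $w_{t-1}$ and $z_t$. By (S2) and admissibility, the $t$-th summand has conditional expectation at most $8\phi_{\bar z_t}(y)\phi_{z_t}(w_{t-1})$. The claimed inequality therefore holds with
$$r_z=8\sum_{t=1}^T\mathbb E\big[\mathbf 1\{\bar z_t=z\}\,\phi_{z_t}(w_{t-1})\big].$$
Jensen's inequality and (S1) give $\mathbb E\phi_{z_t}(w_{t-1})\le\sqrt{\delta_t}$. Hence $\sum_zr_z\le8\Lambda$. ∎

The next lemma shows that either the decay helps by itself, or there are training steps that more than pay for it.

**Lemma 5.** *Let $\theta$ have gap $a>0$, and let $\omega\in(0,1)$ satisfy $\omega R^2\le2a$. Put*
$$y=(1-\omega)\theta+\omega\theta_0,\qquad \sigma=L(y)-L(\theta),\qquad s_z=\sqrt{(\phi_z(y)^2-\sigma)_+}.$$
*Then $\sigma\le-\omega a/2$ or $\sum_zr_zs_z\ge a/2$.*

*Proof.* We have $\theta-y=\frac\omega{1-\omega}(y-\theta_0)$. Convexity therefore gives $\langle\nabla L(y),y-\theta_0\rangle\le-\frac{1-\omega}\omega\sigma$. The gap of $y$ is $a+\sigma$, so Lemma 4 yields
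$$\sum_zr_z\phi_z(y)\ge a+\sigma/\omega.$$
If $-\omega a/2<\sigma\le0$, then $s_z\ge\phi_z(y)$ and the claim follows. If $\sigma>0$, then $s_z\ge\phi_z(y)-\sqrt\sigma$, and
$$\sum_zr_zs_z\ge a+\sigma/\omega-R\sqrt\sigma\ge a-\omega R^2/4\ge a/2.\qquad∎$$

### A.2 Analysis of PB-Urn

Put $\kappa=K/(B-1)$ and
$$\mathcal E(M)=2^{24}R^2\log_2^2(32M)\Big(\frac1M+\frac{\kappa^3}{M^3}\Big).$$

**Lemma 6.** *Suppose a stage of length $M$ starts with a positive gap $a\ge\mathcal E(M)$. Then, with conditional probability at least $1/2$, it ends with gap at most $a/2$.*

*Proof.* Divide losses by $a$, and divide $\phi,r,R,v$ by $\sqrt a$. This does not affect the algorithm, so we may assume $a=1$. The gap never increases, so $1\le\Delta\le\Lambda^2$ and $R\ge1$. With $\ell=\log_2(32M)$, the hypothesis gives
$$R\ell\le2^{-12}\sqrt M,\qquad \kappa(R\ell)^{2/3}\le2^{-8}M.\tag{2}$$

Call a round **live** if the gap at its start exceeds $1/2$. We bound the expected number of live rounds. Let $p_t\ge0$ be the decrease of $L(\theta)$ in round $t$. Then
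$$\sum_{t\text{ live, other than the last live round}}p_t<\tfrac12.\tag{3}$$
Round $t$ adds at most $\sqrt{p_t}$ to the urn. By (3) and Cauchy–Schwarz, at the start of every live round,
$$\sum_zv_z\le\sqrt M.\tag{4}$$

In a live round, define $\sigma$ and $s_z$ as in Lemma 5, and let $v_z$ denote the urn weight at the start of the round. These quantities are determined by the past. Lemma 5 applies because $\omega R^2=16R^2/M\le1$.

Put $\lambda=1/(16R)$. An agent's **net gain** is $L(\theta)$ minus the loss of its new checkpoint. The agent **succeeds** if its net gain is at least $\lambda^2$. We assign each live round the first of six types that applies to it. The type is determined by the past. Let $N_i$ count the rounds of type $i$.

*Type 0: $\sigma\le-\omega/4$.* Here $p_t\ge\omega/4$, so (3) gives $N_0\le M/8+1$. In every other live round, Lemma 5 gives
$$\sum_zr_zs_z\ge\tfrac14.\tag{5}$$

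*Type 1: some agent succeeds with conditional probability at least $1/2$,* meaning that the event "at least one agent succeeds" has this probability. By (3), at most $1/(2\lambda^2)+1$ live rounds contain a success. Hence $\mathbb EN_1\le256R^2+2$.

Now consider a live round of neither type, and a stable $z$ with $s_z\ge\lambda$. Say that $z$ **scores** if exactly one agent succeeds, that agent uses $z$, and its net gain is at least $s_z^2$. At most one configuration scores in a round. If $z$ scores, then $p_t\ge s_z^2$ and $v_z$ increases by at least $s_z$.

By (S1), an agent that draws $z$ has net gain at least $\phi_z(y)^2-\sigma=s_z^2$ with probability at least $1/2$. Independently, all other agents fail with probability at least $1/2$, since the round is not of type 1. These events are disjoint for different agents. Summing over agents and using (4),
$$\Pr[z\text{ scores}\mid\text{past}]\ge\frac14\Big(\frac{v_z}{\sqrt M}+\frac1\kappa\Big).\tag{6}$$

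*Type 2: some $s_z>1$.* If this $z$ scores, no later round is live. So (6) gives $\mathbb EN_2\le4\kappa$.

In the remaining live rounds every $s_z$ is at most $1$. In such a round, call $z$ **known** if $\lambda\le s_z\le v_z$. Call it **new** if $s_z\ge\lambda$ and $s_z>v_z$. Over these rounds, each $z$ satisfies two deterministic bounds:
$$\sum_{\text{rounds where }z\text{ is known and scores}}\frac{s_z}{v_z}\le\ell,\qquad \#\{\text{rounds where }z\text{ is new and scores}\}\le\ell.\tag{7}$$

For the first bound, each such round multiplies $v_z$ by at least $1+s_z/v_z\ge2^{s_z/v_z}$. It starts with $v_z\in[\lambda,\sqrt M]$, and the last summand is at most $1$. The sum is thus at most $\log_2(16R\sqrt M)+1\le\ell$, since $R\le\sqrt M$.

For the second bound, the first such round leaves $v_z\ge\lambda$. Each later one starts with $v_z<1$ and at least doubles it. The count is thus at most $2+\log_2(16R)\le\ell$.

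Let $m=(R^2/\ell)^{1/3}$. Call $z$ **heavy** if $r_z\ge R/m$, and **light** otherwise. At most $m$ configurations are heavy, and $\sum_{z\text{ light}}r_z^2\le R^2/m$.

*Type 3: $\sum_{z\text{ known}}r_zs_z\ge1/16$.* By (6), the variable
$$\sum_{z\text{ known}}r_z\frac{s_z}{v_z}\mathbf 1\{z\text{ scores}\}$$
has conditional mean at least $1/(64\sqrt M)$. By (7), its total over rounds of this type is at most $R\ell$. Hence $\mathbb EN_3\le64R\ell\sqrt M$.

*Type 4: some heavy configuration is new.* It scores with conditional probability at least $1/(4\kappa)$. By (7), this happens at most $m\ell$ times in total. Hence $\mathbb EN_4\le4\kappa m\ell=4\kappa(R\ell)^{2/3}$.

*Type 5: all other live rounds.* Configurations with $s_z<\lambda$ contribute at most $R\lambda=1/16$ to (5). Known configurations contribute less than $1/16$, and every new configuration is light. Therefore
$$\sum_{z\text{ new and light}}r_zs_z\ge\tfrac18.$$
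Let $Y_t=r_zs_z$ if a new light configuration $z$ scores in round $t$, and let $Y_t=0$ otherwise. By (6), $Y_t$ has conditional mean at least $1/(32\kappa)$.

Consider the type 5 rounds with $Y_t>0$. Their values of $r_z^2$ sum to at most $\ell R^2/m$, by (7). Their values of $s_z^2$ sum to at most $3/2$, by (3) and $s_z\le1$. Cauchy–Schwarz gives $\sum_tY_t\le R\sqrt{3\ell/(2m)}$. Hence $\mathbb EN_5\le40\kappa(R\ell)^{2/3}$.

Adding the six bounds and using $R\ell\ge1$, the expected number of live rounds is at most
$$\frac M8+259R^2+64R\ell\sqrt M+48\kappa(R\ell)^{2/3}.\tag{8}$$
By (2), this is at most $M(\frac18+2^{-15}+\frac1{64}+\frac{48}{256})<M/2$. If the stage ends with gap above $1/2$, then all $M$ rounds are live. By Markov's inequality this has probability at most $1/2$. ∎

**Proof of Theorem 1.** Let $a_j$ be the positive part of the gap at the start of stage $j$. Always $a_{j+1}\le a_j$. Treating the cases $a_j\ge\mathcal E(M_j)$ and $a_j<\mathcal E(M_j)$ separately, Lemma 6 gives
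$$\mathbb Ea_{j+1}\le\tfrac34\mathbb Ea_j+\tfrac14\mathcal E(M_j).$$

Suppose exactly $J$ stages are complete after $N$ rounds. Then $N\le\sum_{j\le J}M_j\le700\cdot1.05^J$. For $j<J$ it follows that $(N/22)\,1.05^{j-J}\le M_j\le N$, and so
$$\mathcal E(M_j)\le22^3\cdot1.05^{3(J-j)}\,\mathcal E(N).$$
Since $\frac34\cdot1.05^3<1$, unrolling the recursion gives $\mathbb Ea_J\le(3/4)^J\Delta+O(\mathcal E(N))$. The first term is at most $1.05^{-J}\Lambda^2\le700\Lambda^2/N$.

The gap after $N$ rounds is at most $a_J$. Substituting $R=8\Lambda$ and $\kappa\le2K/B$ proves the first claim. The second follows from $\Lambda^2\le T\Delta$ and Markov's inequality. ∎

### A.3 Additive noise

Suppose both parts of (S1) hold only with $\phi_z^2-\nu$ in place of $\phi_z^2$. By (1), this covers stochastic gradients with $\eta\,\mathbb E\|\hat g-g\|_P^2\le\nu$. Redefine $\Lambda=\sum_t\sqrt{\delta_t+\nu}$. Then the expectation bound of Theorem 1 holds with the additional term $128\Lambda\sqrt\nu$.

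To see this, note that Lemmas 4 and 5 and the inequality $\Delta\le\Lambda^2$ are unchanged. In Lemma 6, assume also that $a\ge16R\sqrt\nu$, and use $s_z=\sqrt{(\phi_z(y)^2-\nu-\sigma)_+}$. This lowers each $s_z$ by at most $\sqrt\nu$, so (5) holds with $3/16$ in place of $1/4$. The bound on $\mathbb EN_5$ doubles. The constant $48$ in (8) becomes $88$, and the total remains below $M/2$. The recursion then holds with $\mathcal E(M_j)+16R\sqrt\nu$ in place of $\mathcal E(M_j)$.

### A.4 Proof of Theorem 2

The loss has three parts. A set of *dials* lets a schedule enter a bit string. A *chain* of hidden coordinates can be discovered only one at a time, and moves slowly. A *gate* pushes the whole chain forward quickly, but only after nearly the right string has been entered.

**The instance.** Put $k=\lceil8\ln(24BN)\rceil$ and $\alpha=300\varepsilon$. The hypotheses give $k\ge16$ and $\min\{C,T\}\ge\max\{4k+2,108\}$. Put $C'=C-2k-1\ge C/2$. Let $S$ be an integer with
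$$1\le S\le S_{\max}:=\min\big\{T/8,\ C/4,\ (T/(64\alpha))^{1/3}\big\}.$$
Our hypotheses imply $S_{\max}\ge12$. Set
$$\mu=\frac1{4S},\qquad \tau=\Big\lfloor\frac T{2S}\Big\rfloor\ge\max\Big\{4,\frac T{4S}\Big\},\qquad h=\frac{2S}\tau.$$

The weights are $u_{i0},u_{i1},q_i$ for $i\in[k]$, together with $q'_j$ for $j\in[S]$ and $x_c$ for $c\in[C']$. All start at zero. Draw a uniform string $\zeta\in\{0,1\}^k$. Independently, draw a uniform sequence $c_1,\dots,c_S$ of distinct elements of $[C']$. Write
$$\bar u=\frac1k\sum_iu_{i\zeta_i},\qquad \xi_j=x_{c_j}\quad(j\le S),\qquad \xi_{S+1}=\tfrac12.$$
Define
$$L=\underbrace{\frac{32}k\sum_{i=1}^k(1-u_{i0}-u_{i1}-q_i)_+^2}_{\text{dials}}+\underbrace{\frac1{2S}\sum_{j=1}^S(4\bar u-3-\xi_j-q_j')_+^2}_{\text{gate}}+\underbrace{\alpha H(\xi)}_{\text{chain}},$$
where, with $\pi$ ranging over probability vectors on $[S+1]$,
$$H(\xi)=\max_\pi\Big\{-\sum_{j=1}^{S+1}\pi_j(\xi_j+j\mu)-\frac\mu2\|\pi\|_2^2\Big\}.$$

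The function $H$ is convex with a $(1/\mu)$-Lipschitz gradient, and $\partial_jH=-\pi_j$ at the maximizer $\pi$. So $L$ is convex and differentiable. Also, $H$ lies between $\max_j(-\xi_j-j\mu)-\mu/2$ and $\max_j(-\xi_j-j\mu)$. This gives the first three of the following facts, for $\xi\ge0$.

* **(H1)** $-9/8\le H\le0$.
* **(H2)** If all $\xi_j\ge1/2$, then $H\le-1/2-\mu$.
* **(H3)** If $\xi_j\le1/8$ for some $j\le S$, then $H\ge-3/8-\mu/2$.
* **(H4)** If $\xi_j=0$, then $\pi_i=0$ for all $i>j$.

For (H4), the maximizer has the form $\pi_i=(-\xi_i-i\mu-\rho)_+/\mu$ for some $\rho$. If $\xi_j=0$, then $\pi_j\le1$ forces $\rho\ge-(j+1)\mu$, and the claim follows.

The categories are diagonal gradient steps of three kinds.

| Category | Coordinates trained | Entries of $P_c$ | Curvature bound |
|---|---|---|---|
| $(i,b)\in[k]\times\{0,1\}$ | $u_{ib}$ | $k/65$ | $64/k+16/k^2$ |
| $c\in[C']$ | $x_c$ | $h$ | $1/S+4S\alpha$ |
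| clean-up | all $q_i$ and all $q'_j$ | $k/64$ and $S$ | $64/k$ and $1/S$ |

Each entry times its curvature bound is at most $1$. In the second row this holds because
$$h(1/S+4S\alpha)\le\tfrac12+32S^3\alpha/T\le1.$$
The loss is separable in the clean-up coordinates. So this is a diagonal instance with $C$ categories.

**A good schedule.** Use $\eta=1$ throughout. First apply each category $(i,\zeta_i)$ once. While $\bar u\le1$, the partial derivative at $u_{i\zeta_i}=0$ lies in $[-64/k,-60/k]$. By induction each trained dial ends in $[60/65,64/65]$. Afterwards $4\bar u-3\ge9/13$.

Next apply each category $c_j$ for $\tau$ steps. The chain term only increases $\xi_j$, so each step multiplies $(4\bar u-3-\xi_j)_+$ by at most $1-h/S=1-2/\tau$. Hence $\xi_j\ge\frac9{13}(1-e^{-2})>\frac12$.

Finally apply the clean-up, which makes every squared term exactly zero. This takes $k+S\tau+1\le T$ steps in all, and we pad the schedule with further clean-ups. By (H1) and (H2),
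$$L^\star\le-\alpha(\tfrac12+\mu),\qquad \Delta\le34.$$
Since $L\ge\alpha H$, (H3) shows that any point with $\xi\ge0$ satisfies
$$\min_{j\le S}\xi_j\le\tfrac18\quad\Longrightarrow\quad L-L^\star\ge\alpha/8>\varepsilon\Delta.\tag{9}$$

**The algorithm is unlikely to open the gate.** Let $L^\circ$ be $L$ without the gate, and run the algorithm on $L^\circ$. This run is independent of $\zeta$. All weights stay nonnegative and $u_{i0}+u_{i1}\le1$, because both training steps and convex combinations preserve these conditions.

Condition on the run. At each of its points, $\bar u$ is an average of $k$ independent variables in $[0,1]$ with means at most $1/2$. Hoeffding's inequality gives $\Pr[\bar u>3/4]\le e^{-k/8}$. The starting points, checkpoints and output number at most $3BN$. So, except with probability
$$3BNe^{-k/8}\le\tfrac18,\tag{10}$$
the gate and its gradient vanish at all these points. In that event the runs on $L$ and $L^\circ$, with the same internal randomness, coincide. It remains to study the run on $L^\circ$.

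**The chain moves slowly.** Take $S=1$. One step increases $\xi_1$ by at most $h\alpha\le8\alpha/T$. Convex combinations cannot increase the largest value of $\xi_1$ so far. If $N\le T/(64\alpha)$, the output therefore has $\xi_1\le1/8$. By (9) and (10), the algorithm then fails with probability at least $7/8$ on the random instance, and hence on some fixed instance. So
$$N>T/(64\alpha).\tag{11}$$

**The chain is discovered slowly.** Now take $S=\lfloor S_{\max}\rfloor\ge12$. Order the $BN$ training steps by round and then by agent, and divide them into phases. Phase $j$ starts after phase $j-1$ ends, and it ends at the next step that uses category $c_j$.

By induction, until phase $j$ ends, every checkpoint has $x_c=0$ for all $c\notin\{c_1,\dots,c_{j-1}\}$. Indeed, $\xi_j=0$ at every starting point in this period. By (H4), a step with a category in $[C']\setminus\{c_1,\dots,c_j\}$ then changes nothing.

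Consequently, the history through phase $j-1$ is determined by $c_1,\dots,c_{j-1}$ and the algorithm's randomness. So is the sequence of categories it will try until it hits $c_j$. Given this information, $c_j$ is uniform on at least $C'-S\ge C/4$ values.

Call a phase *short* if it is completed within $C/8$ steps. Each phase is short with conditional probability at most $1/2$. The number of short phases is therefore stochastically dominated by a $\mathrm{Binomial}(S,1/2)$ variable.

Suppose $BN\le SC/32$. Completing all $S$ phases then requires at least $3S/4$ short ones. By Hoeffding's inequality this has probability at most $e^{-S/8}<1/4$. If some phase is not completed, the output has $\xi_S=0$. By (9) and (10), the algorithm fails with probability at least $5/8$ on some fixed instance. So
$$N>SC/(32B).\tag{12}$$

If $S_{\max}\ne C/4$, then (11) and (12) together give the theorem. If $S_{\max}=C/4$, then $C\le(T/\varepsilon)^{1/3}$. The second term in the theorem is then at most $T/\varepsilon$, and (11) suffices. ∎

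### A.5 Proof of Proposition 3

Keep only the weights $u_{ib},q_i$ and their $2k+1$ categories, and set
$$L=\frac{32}k\sum_{i=1}^k(1-u_{i0}-u_{i1}-q_i)_+^2-\frac12(4\bar u-3)_+^2.$$
The second term is concave, so the upper bounds on curvature still hold.

Apply each category $(i,\zeta_i)$ once, and then the clean-up. As long as $4\bar u-3\le2$, each trained dial ends in $[64/65,72/65]$, which in turn keeps $4\bar u-3\le2$. At the end $4\bar u-3\ge61/65$. Thus $-2\le L^\star\le-0.44$ and $\Delta\le34$.

The argument leading to (10) applies, with the dial term alone as $L^\circ$. Except with probability $3BNe^{-k/8}$, the output satisfies $L(\theta_N)\ge0>L^\star+\Delta/100$. Success with probability $1/2$ for every $\zeta$ therefore requires $BN\ge e^{k/8}/6$. ∎
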